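\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\pf}{\smallskip\noindent{\bf Proof}: }

\begin{document}

\title{Generic robustness of stability for zero-crossing\\
reset control systems with full-order compensators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reset control system with a zero-crossing resetting law is discontinuous wherever the error touches zero tangentially, and its stability can be destroyed by arbitrarily small perturbations. This work shows that such fragility is exceptional in two families of single-loop, full reset systems: any fixed minimal strictly proper plant of order $n_p\ge2$ with almost every compensator of order at least $n_p-1$; and any fixed first order reset element, such as the Clegg integrator, with almost every plant of order two, three or four. For these systems every solution has at most $n_p-2$ tangential crossings after its first reset, on the whole time axis. As a consequence, mere convergence of the unperturbed solutions implies exponential input-to-state stability with respect to arbitrary bounded sensor noise and disturbances, and this property survives small parameter errors, sampled zero-crossing detection and time regularization. An example shows that ``almost every'' cannot be replaced by ``every''. The proof uses Ax's work on Schanuel's conjecture to assign orders of magnitude to the modes of a solution, in such a way that an integer potential decreases at each tangential crossing.
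\end{abstract}

\begin{IEEEkeywords}
Reset control systems, impulsive dynamical systems, robust stability, tangential crossings, functional transcendence.
\end{IEEEkeywords}

\section{Introduction}

The resetting law of Clegg \cite{clegg} and Horowitz \cite{horowitz} sets the state of a linear compensator to zero each time the error vanishes. The closed loop is deterministic, and its stability has been studied mainly through sufficient conditions \cite{beker}. It is also discontinuous. If the error touches zero without changing sign, a small perturbation decides whether a reset takes place. Stability of the ideal model therefore need not say anything about an implementation.

There are two main responses to this difficulty. In the hybrid inclusions (HI) framework \cite{gst}, the model is enlarged until it contains all limits of perturbed solutions \cite{sgt}, and asymptotic stability of the enlarged model is then robust. This has been done with sector resetting laws \cite{nzt,ntz}, and with zero-crossing detectors \cite{copp,bb}. Uniqueness is lost, and stability has to be proved for solutions that the ideal loop never produces. In the impulsive dynamical systems (IDS) framework, Ba\~nos, Mulero, Barreiro and Dav\'o \cite{source} keep the deterministic model. They prove continuous dependence on the initial condition, and insensitivity to noise generated by a linear exosystem. Both results concern finite horizons, and both require all crossings to be transversal.

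This leaves a basic question. {\em If the deterministic loop is stable, is it robustly stable?} The answer is negative for some systems (Example II.1), so the issue is whether these are exceptional. Transversality for most initial conditions does not settle it, because noise can steer the state to an exceptional solution, and a single recurrent solution with tangential crossings can destroy robustness. Tangential crossings have to be controlled on {\em all} solutions and for {\em all} time. The usual transversality arguments perturb the system near one crossing at a time. That is impossible here, since there are finitely many parameters and each acts on every crossing.

This work answers the question for full reset compensators of order $n_r$ and strictly proper plants of order $n_p\ge 2$, in two cases: {\em every minimal plant with almost every compensator of order $n_r\ge n_p-1$}, and {\em every first order reset element with almost every plant of order $n_p\le4$}. The first case covers the orders used in pole placement and observer-based design, with no restriction on $n_p$. The contributions for these systems are:

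\begin{itemize}
\item Every solution has at most $n_p-2$ tangential crossings after its first reset. This holds even if the resets at tangential crossings are performed or omitted arbitrarily (Theorem III.1).
\item Convergence of all the deterministic solutions to zero is equivalent to exponential stability, and to robust input-to-state stability (Theorem IV.1). The noise may be any bounded signal, and no Lyapunov function is assumed.
\item The transversality hypothesis of \cite{source} holds for almost every initial condition (Corollary IV.1). For first order elements, this part holds for plants of any order.
\end{itemize}

The first two results are not proved for other low order compensators, and partial reset is not considered.

The proof uses functional transcendence, in the form of a lemma of Ax \cite{ax}. Bays, Kirby and Wilkie \cite{bkw} deduced from Ax's theorem a Schanuel property for generic exponents, and Proposition A.2 is a variant in that spirit. Valuations and tropical geometry were applied to exponential sums by Gallinaro \cite{gallinaro}, to prove that equations have solutions. Schanuel's conjecture was used to handle tangential zeros of linear flows without resets in \cite{cow}. The new step is a convexity argument that follows the valuations through arbitrarily many resets. The passage from finitely many tangential crossings to robustness is a compactness argument of the kind used in \cite{gst}.

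Section II defines nominal and perturbed solutions. Section III bounds the number of tangential crossings, and Section IV derives the robustness results. The transcendence statements are proved in the Appendix.

\section{Reset control systems and perturbed solutions}

\subsection{Notation and Background}

$\|\cdot\|$ is the euclidean norm, and $|S|$ is the cardinality of a finite set. ``Almost every'' refers to Lebesgue measure. The support of a vector $x$ is the set of indices of its nonzero coordinates, and $z(x)$ is its number of zero coordinates.

A {\em valuation} on a field $\F$ is written here with the sign of a degree. It is a map $h:\F\to\R\cup\{-\infty\}$, finite except at $0$, with
\[
h(fg)=h(f)+h(g),\qquad h(f+g)\le\max\{h(f),h(g)\}.
\]
Two standard facts will be used \cite{ep}. Let $K\subset\F$ be a subfield.

\begin{itemize}
\item[(V1)] If $f_1,\dots,f_D\in\F$ are algebraically independent over $K$, there is a valuation on $\F$ that vanishes on $K\setminus\{0\}$ and takes any prescribed real values at $f_1,\dots,f_D$. (Complete them to a transcendence basis, take a weighted degree, and extend it to the remaining algebraic extension.)
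\item[(V2)] For such a valuation, $K$ embeds in the residue field $\kappa=\{h\le0\}/\{h<0\}$. Divide a nonzero $y\in\F^n$ by a coordinate of largest valuation, and reduce. The resulting {\em leading vector} $\bar y\in\kappa^n$ is defined up to a scalar, and its support is the set where $h(y_i)$ is largest. It satisfies every homogeneous linear equation over $K$ that $y$ satisfies. If $J$ is a matrix over $K$ and $J\bar y\neq0$, then $J\bar y$ is a leading vector of $Jy$.
\end{itemize}

\subsection{Reset control systems}

The plant and the base compensator are the single-input single-output systems
\[
\dot x_p=A_px_p+B_pu,\quad e=-C_px_p,\qquad
\dot x_r=A_rx_r+B_re,\quad u=C_rx_r+D_re,
\]
of orders $n_p\ge2$ and $n_r\ge1$. Their transfer functions are $P(s)=C_p(sI-A_p)^{-1}B_p=m_p/d_p$ and $R(s)=m_r/d_r$, where $d_p$ and $d_r$ are the characteristic polynomials of $A_p$ and $A_r$. With $x=(x_p,x_r)\in\R^n$, $n=n_p+n_r$, the closed loop is described by
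\[
A=\begin{pmatrix}A_p-B_pD_rC_p&B_pC_r\\-B_rC_p&A_r\end{pmatrix},\quad
C=\begin{pmatrix}-C_p&0\end{pmatrix},\quad
A_R=\begin{pmatrix}I&0\\0&0\end{pmatrix}.
\]
The characteristic polynomial of $A$ is $\chi=d_pd_r+m_pm_r$. The pair $(A,C)$ is assumed observable, which holds for almost every system in the families below. Then $(A_p,C_p)$ is observable too.

\stm{Definition II.1 (crossings, nominal solution)} {\em For a left-continuous function $x$, an instant $t$ is a crossing if $x(t)\ne0$ and $Cx(t)=0$. It is tangential if $CAx(t)=0$, and transversal otherwise. The nominal solution from $x_0$ satisfies $x(0)=x_0$, $x(t^+)=A_Rx(t)$ at every crossing, and $\dot x=Ax$ elsewhere.}

\medskip
This is the solution of \cite{source}, since a reset with $x_r=0$ has no effect. The next result excludes accumulation of resets, in a form that will also apply to limits of perturbed solutions.

\stm{Proposition II.1} {\em Let $(x_p,u)$ solve the plant equation on an interval, and let $Z$ be a closed subset of that interval on which $e=0$. Suppose that, for some constant $c$,
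\begin{equation}\label{ubound}
|u(t)|\le c\max_{[s,t]}|e|\qquad\text{for all } s\in Z \text{ and almost all } t\in[s,s+1]\text{ in the interval.}
\end{equation}
If $t^*$ is an accumulation point of $Z$, then $x_p$ vanishes at all points of $Z$ near $t^*$.}

\pf Let $f(t)=-C_pe^{A_p(t-t^*)}x_p(t^*)$. Take $s\in Z\setminus\{t^*\}$ near $t^*$, and let $I$ be the interval between $s$ and $t^*$. Its left endpoint is in $Z$, so variation of constants and \eqref{ubound} give $\max_I|e-f|\le c'|s-t^*|\max_I|e|$. Once $c'|s-t^*|\le1/3$, this implies
\[
\max_I|e-f|\le\tfrac12\max_I|f|.
\]
If $x_p(t^*)\ne0$, then $f$ is a nonzero analytic function with $f(t^*)=0$. Hence $\max_I|f|=|f(s)|>0$ for $s$ near $t^*$, which contradicts $e(s)=0$. Thus $x_p(t^*)=0$ and $f=0$. It follows that $e$, $u$ and $x_p$ vanish on $I$. $\Box$

\medskip
By observability, crossings are isolated along the flow. If the crossings of a nominal solution accumulated at a finite instant, Proposition II.1 would give $x_p=0$ at one of them. The state would be zero afterwards, with no further crossings. So the nominal solution exists on $[0,\infty)$ and is unique.

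\subsection{Perturbed solutions and a motivating example}

\stm{Definition II.2 (perturbed solutions)} {\em Let $\epsilon,\delta\ge0$. Consider a left-continuous function $x$ on $[0,T]$ or $[0,\infty)$, with a locally finite set of reset instants, such that $x(t^+)=A_Rx(t)$ at these instants and $x$ is absolutely continuous between them. Put $\beta(t)=\epsilon\|x(t)\|+\delta$. Then $x$ is an $(\epsilon,\delta)$-solution if:
\begin{itemize}
\item[(P1)] $\|\dot x-Ax\|\le\beta$ almost everywhere;
\item[(P2)] $|Cx(t)|\le\beta(t)$ at every reset instant;
\item[(P3)] $[s,t]$ contains a reset instant whenever $Cx(s)$ and $Cx(t)$ have opposite signs, $|Cx(s)|>\beta(s)$ and $|Cx(t)|>\beta(t)$.
\end{itemize}
A $(0,0)$-solution on $[0,\infty)$ is called a generalized solution.}

\medskip
Thus a reset may occur only when the error is small, and must occur when the error clearly changes sign. Nominal solutions are generalized solutions. A generalized solution resets at every transversal crossing $t>0$, but it may omit the reset at a tangential one.

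The definition covers the usual imperfections. Below, $c$ depends only on the system.
\begin{itemize}
\item Errors of norm at most $\epsilon$ in $A$ and $C$ give $(\epsilon,0)$-solutions.
\item References, disturbances and sensor noise bounded by $\delta$, with a locally finite set of resets triggered by the measured error, give $(0,c\delta)$-solutions.
\item If in addition sign changes are detected with a sampling period $\Delta\le1$, or a dwell time $\Delta\le 1$ is imposed, the result is a $(c\Delta,c\delta)$-solution. Indeed, over a reset-free interval of length $\Delta$, $Cx$ varies by $O(\Delta(\|x\|+\delta))$, with $x$ evaluated at either end. So if $|Cx(s)|>\beta(s)$, the measured error keeps the sign of $Cx(s)$ within distance $\Delta$ of $s$, as long as no reset intervenes. This gives (P2) and (P3).
\end{itemize}

\stm{Definition II.3 (robust stability)} {\em The system is robustly stable if there are $\epsilon,\gamma,M>0$ such that, for every $\delta\ge0$, every $(\epsilon,\delta)$-solution satisfies
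\begin{equation}\label{iss}
\|x(t)\|\le Me^{-\gamma t}\|x(0)\|+M\delta .
\end{equation}}

{\em Example II.1 (finite-time convergence without robustness)}: Write $\sigma=s-1$, and take minimal realizations of
\[
P=\frac1{\sigma^2},\qquad R=\frac{(7-\mu)\sigma^2+9}{\sigma^2+3+\mu},\qquad 0\le\mu\le1 .
\]
Then $\chi=(\sigma^2+1)(\sigma^2+9)$. Along the flow, $e^{-t}Cx(t)$ changes sign under a time shift of $\pi$, so every nonzero solution has a crossing in $[0,\pi]$. The error and its derivative are coordinates for $x_p$. After a reset at $t=0$ with unit error derivative,
\[
Cx(t)=e^{t}\sin t\,\Big(\cos^2t+\frac\mu6\sin^2t\Big).
\]
For $\mu=0$, the next crossing is at $\pi/2$ and is tangential. There $x_p=0$, so the reset annihilates the state. Every nominal solution therefore vanishes for $t>3\pi/2$. For any $\mu>0$, the next crossing is at $\pi$, and the after-reset state is multiplied by $-e^{\pi}$ in each period. The same growth occurs for $\mu=0$ along the generalized solution that omits the tangential resets.

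\section{Tangential crossings}

\subsection{Two families of systems}

The following families depend on a parameter $p\in\R^q$.

\begin{itemize}
\item[(F1)] A minimal plant is fixed, $n_r\ge n_p-1$, and $p=(A_r,B_r,C_r,D_r)$.
\item[(F2)] A first order compensator $R=D_r+g/(s-a)$ is fixed, with $a=A_r$ and $g=C_rB_r\neq0$, and $p=(A_p,B_p,C_p)$. The Clegg integrator is the case $a=D_r=0$.
\end{itemize}

In both families, every real monic polynomial of degree $n$ occurs as $\chi$. In (F1), solve $d_pd_r+m_pm_r=\chi$ with $\deg m_r<n_p$. In (F2), choose {\em any} $m_p$ of degree less than $n_p$ with $g\,m_p(a)=\chi(a)$, and put $d_p=(\chi-m_pm_r)/(s-a)$.

Let $\mathcal P$ be the set of parameters for which $\chi$ has simple roots and is coprime with $d_pd_r$. The second condition holds when $d_pd_r$ and $m_pm_r$ are coprime, so the complement of $\mathcal P$ is a proper algebraic set. For $p\in\mathcal P$, each root $\lambda_i$ satisfies $P(\lambda_i)R(\lambda_i)=-1$. It has an eigenvector $\xi_i$ with $C\xi_i=1$, whose plant component is
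\begin{equation}\label{eigvec}
-(\lambda_iI-A_p)^{-1}B_p/P(\lambda_i).
\end{equation}
In particular $(A,C)$ is observable.

Fix $p^0\in\mathcal P$ and a small complex polydisc around it, on which $\lambda_1,\dots,\lambda_n$ are holomorphic. Let $\F$ be the field of meromorphic functions on the polydisc, and let
\[
K=\CC(p_1,\dots,p_q,\lambda_1,\dots,\lambda_n)\subset\F .
\]
Since $\chi$ can be assigned freely, {\em the functions $\lambda_1,\dots,\lambda_n$ are algebraically independent over $\CC$.}

The {\em modal coordinates} $y_i$ of a state $x=\sum y_i\xi_i$ are the residues of $C(sI-A)^{-1}x$ at the $\lambda_i$. The change of basis is a matrix over $K$. In these coordinates, the flow over a time $\tau$ multiplies $y_i$ by $e^{\lambda_i\tau}$. A crossing satisfies $\sum y_i=0$, and a tangential one also satisfies $\sum\lambda_iy_i=0$. Let $J\in K^{n\times n}$ represent $A_R$.

\subsection{The reset map in modal coordinates}

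The next result says that a reset spreads a state made of few modes over almost all the modes.

\stm{Proposition III.1} {\em Let $\kappa\supset K$ be a field, and let $y\in\kappa^n$ be nonzero, with support $S$ and $\sum y_i=0$. Put $\theta=1$ if $\sum\lambda_iy_i=0$, and $\theta=0$ otherwise. Then $|S|\ge2+\theta$, and:
\begin{itemize}
\item[(a)] if $Jy=y$, then $z(y)\le n_p-2$;
\item[(b)] in (F2), if $Jy=y$, then $|S|\ge3+\theta$;
\item[(c)] if $|S|\le n_p$, and in (F2) also $Jy\ne y$, then $z(Jy)\le|S|-2-\theta$.
\end{itemize}}

\pf The bound $|S|\ge2+\theta$ holds because the $\lambda_i$ are distinct.

(a) For a state $x=(x_p,0)$, one has $C(sI-A)^{-1}x=-C_p(sI-A_p)^{-1}x_p/(1+PR)$. Its modal coordinates are therefore
\begin{equation}\label{modal}
c_j\,C_p(\lambda_jI-A_p)^{-1}x_p,\qquad c_j=-d_p(\lambda_j)d_r(\lambda_j)/\chi'(\lambda_j)\neq0 .
\end{equation}
If $x_p\ne0$ and $C_px_p=0$, the polynomial $d_p(s)C_p(sI-A_p)^{-1}x_p$ is nonzero by observability, and has degree at most $n_p-2$. This proves (a).

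(b) In (F2), the compensator component of $\xi_i$ is $B_r/(\lambda_i-a)$, and the state $x=(0,B_r)$ has $C(sI-A)^{-1}x=-g\,m_p/\chi$. Hence
\begin{equation}\label{rankone}
Jy=y-\ell(y)\,b,\qquad \ell(y)=\sum_i\frac{y_i}{\lambda_i-a},\qquad b_j=-\frac{g\,m_p(\lambda_j)}{\chi'(\lambda_j)} .
\end{equation}
If $Jy=y$, then $\ell(y)=0$. So $\sum f(\lambda_i)y_i/(\lambda_i-a)=0$ for every polynomial $f$ of degree at most $1+\theta$, which forces $|S|\ge3+\theta$.

(c) Suppose that $Jy$ vanishes on an index set $I$ with $|I|=|S|-1-\theta\ge1$.

{\em Case (F1).} By \eqref{eigvec} and \eqref{modal}, $J_{ji}=-c_jL(\lambda_j,\lambda_i)/P(\lambda_i)$, where
\[
L(\mu,\lambda)=C_p(\mu I-A_p)^{-1}(\lambda I-A_p)^{-1}B_p=\frac{P(\lambda)-P(\mu)}{\mu-\lambda},
\]
and $L(\lambda,\lambda)=-P'(\lambda)$. So the nonzero vector $(y_i/P(\lambda_i))_{i\in S}$ is annihilated by the square matrix with columns $i\in S$ and rows
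\[
\big(P(\lambda_i)\big),\qquad \big(\lambda_iP(\lambda_i)\big)\ \text{ if }\theta=1,\qquad \big(L(\lambda_j,\lambda_i)\big)\ \text{ for } j\in I .
\]
The plant is fixed, so the determinant is a rational function of the $\lambda_i$ with constant coefficients. By algebraic independence, a contradiction follows if this function is nonzero at one point of $\CC^n$.

By minimality, for all but finitely many $k\neq0$ the equation $P(s)=k$ has $n_p$ simple roots. Let $\lambda_i$, $i\in S$, be distinct roots. Let $\lambda_j$, $j\in I\setminus S$, be distinct points where $P$ is finite and different from $k$. A row $j\in I\cap S$ now has the single nonzero entry $-P'(\lambda_j)$. Delete these rows and the corresponding columns. Up to nonzero factors, the remaining rows are the values of the functions
\[
1,\qquad s\ \text{ if }\theta=1,\qquad (\lambda_j-s)^{-1}\ \text{ for } j\in I\setminus S
\]
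at $1+\theta+|I\setminus S|$ distinct points. A nontrivial combination of these functions has at most $\theta+|I\setminus S|$ zeros. So the determinant is nonzero.

{\em Case (F2).} The polynomial $\chi$ and the $n_p-1$ coefficients of $(m_p(s)-m_p(a))/(s-a)$ can be assigned independently, and $m_p(a)=\chi(a)/g$. Therefore any $n_p-1$ of the $b_j$ in \eqref{rankone} are algebraically independent over $\CC(\lambda_1,\dots,\lambda_n)$. In particular, all are nonzero.

Normalize $\ell(y)=1$. Then $y_j=b_j$ for $j\in I$, so $I\subset S$ and $|S\setminus I|=1+\theta$. Let $f(s)=\prod_{i\in S\setminus I}(s-\lambda_i)$. The function $f(s)/(s-a)$ equals $f(a)/(s-a)$ plus a polynomial of degree $\theta$. Pairing with $y$ gives
\[
\sum_{j\in I}\frac{f(\lambda_j)}{\lambda_j-a}\,b_j=f(a).
\]
The coefficients are nonzero and $1\le|I|\le n_p-1$, which contradicts the independence of the $b_j$. $\Box$

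\subsection{The flow in modal coordinates}

Suppose that the intervals $\tau_k$ between crossings are analytic functions of $p$. Nothing is known about the relations among them, and for a periodic solution many will coincide. The next result holds whatever these relations are.

\stm{Proposition III.2} {\em Let $\tau_1,\dots,\tau_m$ be holomorphic on the polydisc, with $\tau_k(p^0)$ real and positive. After renumbering the modes, there are points $(\eta_i,\nu_i)$ on the graph of a strictly convex function, with $\eta_1<\dots<\eta_n$, real numbers $F_1,\dots,F_m$, and a valuation $h$ on $\F$ that vanishes on $K\setminus\{0\}$, such that
\begin{equation}\label{slopes}
h\big(e^{\lambda_i\tau_k}\big)=\tau_k(p^0)\,\nu_i+F_k\,\eta_i\qquad\text{for all } i,k .
\end{equation}}

\pf Choose $\zeta\in\CC$ such that the numbers $\nu_i=\mathrm{Re}(\zeta\lambda_i(p^0))$ are distinct, and number them increasingly. Consider the increasing vectors $\eta\in\R^n$ for which the slopes $(\nu_{i+1}-\nu_i)/(\eta_{i+1}-\eta_i)$ increase strictly with $i$. They form an open set, which contains $\eta_i=\sqrt{\nu_i-\nu_1+1}$. By Proposition A.2, this set contains a rational $\eta$ such that the exponentials of a basis of
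\begin{equation}\label{Beta}
B_\eta=\mathrm{span}_\Q\{(\eta_j\lambda_i-\eta_i\lambda_j)\tau_k:\ 1\le i,j\le n,\ 1\le k\le m\}
\end{equation}
are algebraically independent over $K$.

By (V1), there is a valuation with $h(e^v)=\mathrm{Re}(\zeta v(p^0))$ for $v$ in that basis. Both sides are $\Q$-linear in $v$, so they agree on $B_\eta$. Thus, for fixed $k$, the numbers $r_i=h(e^{\lambda_i\tau_k})-\tau_k(p^0)\nu_i$ satisfy $\eta_jr_i=\eta_ir_j$ for all $i,j$. Hence $r$ is a multiple of $\eta$. $\Box$

\subsection{A bound on the number of tangential crossings}

\stm{Theorem III.1} {\em
\begin{itemize}
\item[(a)] Consider (F1), or (F2) with $n_p\le4$. For almost every $p$, every generalized solution has at most $n-2$ tangential crossings in $[0,\infty)$, and at most $n_p-2$ after its first reset.
\item[(b)] Consider (F1), or (F2) with any $n_p$, and fix $x_0\in\R^n$. For almost every $p$, the nominal solution from $x_0$ has no tangential crossing in $(0,\infty)$.
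\end{itemize}
The exceptional sets are also meagre.}

\pf {\em Step 1 (reduction to analytic families).} A {\em pattern} consists of an integer $m$, matrices $G_1,\dots,G_m\in\{I,A_R\}$, and a set $\Theta\subset\{1,\dots,m\}$. It is realized at $p\in\mathcal P$ if there are $x^0\in\R^n$ and $\tau_1,\dots,\tau_m>0$ such that the states
\[
y^k=e^{A\tau_k}x^{k-1},\qquad x^k=G_ky^k
\]
satisfy
\begin{equation}\label{pattern}
Cy^k=0\ \ (1\le k\le m),\qquad CAy^k=0\ \ (k\in\Theta),\qquad y^m\ne0 .
\end{equation}
Any finite list of consecutive crossings of a generalized solution realizes a pattern, with $\Theta$ marking the tangential ones. (If the list starts at $t=0$, take $\tau_1=1$ and $x^0=e^{-A}y^1$.) There are countably many patterns. It is therefore enough to prove that each of the following is realized only on a null set of parameters:
\begin{itemize}
\item for (a), a pattern with $|\Theta|>n-2$, or with $G_1=A_R$ and $|\Theta\setminus\{1\}|>n_p-2$;
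\item for (b), a pattern with all $G_k=A_R$ and $\Theta=\{m\}$, where $x^0$ is prescribed to be $x_0$ or $A_Rx_0$.
\end{itemize}

The set of solutions $(p,x^0,\tau)$ of \eqref{pattern} is an analytic subset of an open set. So it is a countable union of analytic submanifolds \cite{bm}. Its projection to $\mathcal P$ is a countable union of compact sets, and is thus meagre if it is null.

Suppose that the projection is not null. By Sard's theorem, it is a submersion at some point of one of the submanifolds. This gives analytic functions $x^0(p)$, $\tau_k(p)$ that solve \eqref{pattern} near some $p^0\in\mathcal P$. Extend them to a polydisc, and pass to modal coordinates. Then $y^1,\dots,y^m$ and $x^0,\dots,x^{m-1}$ are nonzero vectors over $\F$, and \eqref{pattern} holds in $\F$. Let $h$, $\eta$, $\nu$ be given by Proposition III.2.

{\em Step 2 (a potential).} Let $y\in\F^n$ be nonzero. An index $j\in\{2,\dots,n-1\}$ is {\em exposed} if there is an affine function $\phi:\R\to\R$ with
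\[
h(y_j)=\phi(\eta_j),\qquad h(y_i)\le\phi(\eta_i)\ \text{ for all } i\ne j .
\]
It is {\em strictly exposed} if all these inequalities can be made strict. Let $W(y)$ be the number of exposed indices, and $w(y)$ the number of strictly exposed ones.

Let $S$ be the support of the leading vector $\bar y$. Each index of $S\setminus\{1,n\}$ is exposed, by a constant function. No index strictly between $\min S$ and $\max S$ is strictly exposed. If $|S|\ge2$, it follows that
\begin{align}
W(y)&\ge|S\setminus\{1,n\}|\ge|S|-2,\label{w1}\\
w(y)&\le W(y)-(|S|-2),\label{w2}\\
w(y)&\le(\min S-1)+(n-\max S)\le z(\bar y).\label{w3}
\end{align}

{\em Step 3 (flows).} By \eqref{slopes}, $h(y^{k}_i)=h(x^{k-1}_i)+\tau_k(p^0)\nu_i+F_k\eta_i$. Suppose that $\phi$ exposes $j$ for $y^k$. By strict convexity, there is an affine $\psi$ with $\psi(\eta_j)=\nu_j$ and $\psi(\eta_i)<\nu_i$ for $i\ne j$. Since $\tau_k(p^0)>0$, the function $\phi(s)-\tau_k(p^0)\psi(s)-F_ks$ strictly exposes $j$ for $x^{k-1}$. Hence
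\begin{equation}\label{flow}
W(y^k)\le w(x^{k-1}).
\end{equation}

{\em Step 4 (crossings).} By (V2), Proposition III.1 applies to $\bar y^k$. Let $S$ be its support and $\theta_k$ its value of $\theta$, so that $\theta_k=1$ for $k\in\Theta$. Since $|S|\ge2+\theta_k$, \eqref{w1} gives
\begin{equation}\label{last}
W(y^k)\ge\theta_k .
\end{equation}
If $k<m$ and $G_k=A_R$, then $J\bar x^k=\bar x^k$ and $\sum_i\bar x^k_i=0$. So \eqref{w3} and Proposition III.1(a) give
\begin{equation}\label{after}
w(x^k)\le n_p-2 .
\end{equation}
Under the assumptions of (a), it is claimed that
\begin{equation}\label{jump}
w(x^k)\le W(y^k)-\theta_k\qquad(k<m).
\end{equation}

{\em Case A} ($G_k=I$). Here $x^k=y^k$, and \eqref{jump} follows from \eqref{w2}.

{\em Case B} ($G_k=A_R$, $|S|>n_p$). By \eqref{after} and \eqref{w1}, $w(x^k)\le|S|-3\le W(y^k)-1$.

{\em Case C} ($G_k=A_R$, and Proposition III.1(c) applies to $\bar y^k$). Then $J\bar y^k\neq0$, so it is a leading vector of $x^k$. By \eqref{w3} and \eqref{w1},
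\[
w(x^k)\le z(J\bar y^k)\le|S|-2-\theta_k\le W(y^k)-\theta_k .
\]

{\em Case D} ($G_k=A_R$, family (F2), $J\bar y^k=\bar y^k$). Then $\bar x^k$ also has support $S$, and $|S|\ge3+\theta_k$ by Proposition III.1(b). If $S$ contains both $1$ and $n$, then $w(x^k)=0$ by \eqref{w3}, and \eqref{last} gives the claim. Otherwise $W(y^k)\ge|S|-1$, and $n\le5$ gives
\[
w(x^k)\le5-|S|\le|S|-1-\theta_k\le W(y^k)-\theta_k .
\]

{\em Step 5 (proof of (a)).} By \eqref{flow} and \eqref{jump}, $W(y^{k+1})\le W(y^k)-\theta_k$ for $k<m$. Together with \eqref{last} for $k=m$, this gives
\[
|\Theta|\le\sum_{k=1}^m\theta_k\le W(y^1)\le n-2 .
\]
If $G_1=A_R$ and $m\ge2$, summing from $k=2$ and using \eqref{after} gives
\[
|\Theta\setminus\{1\}|\le W(y^2)\le w(x^1)\le n_p-2 .
\]
This contradicts the choice of the pattern.

{\em Step 6 (proof of (b)).} Call a vector {\em flat} if its nonzero coordinates all have the same valuation. The vector $x^0$ is flat, because its modal coordinates are in $K$. Suppose that $x^{k-1}$ is flat. By \eqref{slopes}, the finite values $h(y^k_i)$ are those of a strictly convex function of $\eta_i$, so at most two are maximal. Hence $|S|=2$ and $\theta_k=0$. In (F2), Proposition III.1(b) shows that $J\bar y^k\neq\bar y^k$. Proposition III.1(c) then gives $z(J\bar y^k)=0$ in both families, so $x^k$ is flat. By induction $\theta_m=0$, which contradicts $m\in\Theta$. $\Box$

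\section{Robustness of stability}

\subsection{Limits of perturbed solutions}

Under noise, a single crossing can split into arbitrarily many resets. The next result shows that this creates no new behavior in the limit. This subsection applies to any system of Section II.B.

\stm{Proposition IV.1} {\em Let $x^j$ be $(\epsilon_j,\delta_j)$-solutions on $[0,T_j]$, with $\epsilon_j,\delta_j\to0$, $T_j\to\infty$ and $x^j(0)\to x_0$. Then there are a subsequence and a generalized solution $x$, with $x(0)=x_0$, such that $x^j(t)\to x(t)$ whenever $t$ is not a reset instant of $x$.}

\pf Resets do not increase the norm, so by (P1) the $x^j$ are uniformly bounded on bounded intervals. The plant components do not jump, and are uniformly Lipschitz there. Let $\mathbb T_j$ be the set of reset instants of $x^j$. Along a subsequence, the functions $x_p^j$ and $\min\{1,\mathrm{dist}(\cdot,\mathbb T_j)\}$ converge locally uniformly. Let $x_p$ be the first limit, $Z$ the zero set of the second, and $e=-C_px_p$. By (P2), $e=0$ on $Z$. By (P3), every closed interval on which $e$ takes both signs meets $Z$.

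Put $\sigma(t)=\max(Z\cap[0,t])$ and
\begin{equation}\label{xr}
x_r(t)=\int_{\sigma(t)}^te^{A_r(t-s)}B_r\,e(s)\,ds .
\end{equation}
If $Z\cap[0,t]$ is empty, let $x_r(t)$ be instead the response of the base compensator from its initial state in $x_0$. Suppose that $t\notin Z$, or that $t$ is a limit from the left of points of $Z$. Then the last reset of $x^j$ before $t$ tends to $\sigma(t)$ (there is eventually none if $Z\cap[0,t]$ is empty), and so $x_r^j(t)\to x_r(t)$. This covers all but countably many $t$. By dominated convergence, $x_p$ solves the plant equation with $u=C_rx_r+D_re$, and \eqref{xr} implies \eqref{ubound}.

Let $t_\infty\le\infty$ be the first point of $Z$ at which $x_p=0$. By Proposition II.1, the set $Z\cap[0,t_\infty]$ is locally finite. By \eqref{xr} and Gronwall's inequality, $x_p$ and $x_r$ vanish after $t_\infty$, and then $x^j(t)\to0$ for all $t>t_\infty$. So $(x_p,x_r)$, made left-continuous and given the value $x_0$ at $0$, is a generalized solution with reset instants $Z\cap[0,t_\infty]$. $\Box$

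\stm{Proposition IV.2} {\em The system is robustly stable if and only if every generalized solution tends to zero.}

\pf Necessity follows from \eqref{iss} with $\delta=0$.

For sufficiency, it is first shown that there are $\epsilon\in(0,1]$ and $T\ge1$ such that every $(\epsilon,\epsilon)$-solution on $[0,T]$ with $\|x(0)\|\le1$ satisfies $\|x(t)\|\le1/2$ for some $t\in[1,T]$. Otherwise, take counterexamples with $\epsilon=1/j$ and $T=j$. Proposition IV.1 gives a generalized solution with $\|x(t)\|\ge1/2$ for all $t\ge1$ outside a locally finite set, a contradiction.

By (P1), the above solutions are bounded on $[0,T]$ by a constant $M_0$. Now let $x$ be an $(\epsilon,\delta)$-solution, and put $\rho_k=\max\{2^{-k}\|x(0)\|,\delta/\epsilon\}$; the case $\rho_0=0$ is trivial. If $\|x(s_k)\|\le\rho_k$, then $x(s_k+\cdot)/\rho_k$ is an $(\epsilon,\epsilon)$-solution. Starting from $s_0=0$, and as long as $x$ is defined, this gives instants $s_{k+1}\in[s_k+1,s_k+T]$ with $\|x(s_{k+1})\|\le\rho_{k+1}$, and $\|x\|\le M_0\rho_k$ on $[s_k,s_k+T]$. Therefore
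\[
\|x(t)\|\le M_0\max\{2^{1-t/T}\|x(0)\|,\ \delta/\epsilon\},
\]
which implies \eqref{iss}. $\Box$

\subsection{Nominal convergence implies robust stability}

\stm{Theorem IV.1} {\em Consider (F1), or (F2) with $n_p\le4$. For all $p$ outside a meagre set of measure zero, the following are equivalent:
\begin{itemize}
\item[(i)] every nominal solution tends to zero;
\item[(ii)] there are $M,\gamma>0$ such that $\|x(t)\|\le Me^{-\gamma t}\|x(0)\|$ for every nominal solution;
\item[(iii)] property (ii) holds, with common constants, for all sufficiently close plants and compensators of the same orders;
\item[(iv)] the system is robustly stable.
\end{itemize}}

\pf Nominal solutions of close systems are $(\epsilon,0)$-solutions, so (iv) implies (iii). Clearly (iii) implies (ii), and (ii) implies (i).

Assume (i), with $p\in\mathcal P$ outside the exceptional set of Theorem III.1(a). A generalized solution has finitely many tangential crossings. From some instant on, it therefore resets at every crossing and coincides with a nominal solution. So it tends to zero, and Proposition IV.2 gives (iv). $\Box$

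\medskip
In particular, for any minimal plant and any order $n_r\ge n_p-1$, the set of stabilizing reset compensators differs from an open set by a null set. For almost all of them, time regularization with a short dwell time, or fast sampling of the trigger, preserves exponential stability. Sensor noise then has a finite peak-to-peak gain over the infinite horizon. Example II.1 belongs to (F1) and, for $\mu=0$, satisfies (ii) but not (iii). So the exceptional set can be nonempty.

\subsection{Continuous dependence on the initial condition}

\stm{Corollary IV.1} {\em Consider (F1), or (F2) with any $n_p$. For almost every $p$ and almost every $x_0$, all the crossings of the nominal solution $x$ from $x_0$ are transversal. Moreover, if $x^j$ are $(\epsilon_j,\delta_j)$-solutions on $[0,\infty)$, with $\epsilon_j,\delta_j\to0$ and $x^j(0)\to x_0$, then $x^j(t)\to x(t)$ whenever $t$ is not a crossing of $x$.}

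\pf The pairs $(p,x_0)$ that realize one of the patterns used for Theorem III.1(b) form a countable union of compact sets. Its section at each $x_0$ is null, so it is null by Fubini's theorem. The pairs with $Cx_0=0$ also form a null set. For any other pair with $p\in\mathcal P$, all crossings are transversal, and $x$ is the only generalized solution from $x_0$. Apply Proposition IV.1 to each subsequence of $(x^j)$. $\Box$

\medskip
Thus the hypothesis of \cite[Prop.~IV.4]{source} holds almost everywhere in these families, with no reachability computation.

\section{Conclusions}

For full reset compensators of order at least $n_p-1$, and for first order reset elements with plants of order at most four, almost every system has a uniform bound on the number of tangential crossings of its solutions. For these systems, stability of the deterministic zero-crossing model already implies robustness to noise, parameter errors, sampling and time regularization. The additional solutions produced by vanishing perturbations do not change the stability verdict.

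The case of a low order compensator with a plant of arbitrary order remains open. For first order elements, the restriction $n_p\le4$ is used only in Case D of the proof of Theorem III.1, where the reset leaves the leading vector unchanged. For larger plants, the estimate used there no longer prevents the potential from increasing.

\appendix

The two transcendence statements below use the fields $K\subset\F$ of Section III.A. The first is contained in Ax's proof of the functional Schanuel conjecture \cite{ax}, and the argument is recalled for completeness.

\medskip
{\em Notation and Background}: $\Omega_\CC$ and $\Omega_K$ are the $\F$-vector spaces of K\"ahler differentials of $\F$ over $\CC$ and over $K$. Since $K$ is algebraic over $\CC(p)$, the space $\Omega_K$ is the quotient of $\Omega_\CC$ by the span of $dp_1,\dots,dp_q$. Elements of $\F$ whose differentials are linearly independent in $\Omega_K$ are algebraically independent over $K$. For a holomorphic function $v$, put
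\[
\alpha(v)=e^{-v}d(e^v),\qquad\omega(v)=\alpha(v)-dv .
\]
Both maps are $\Q$-linear. The differential $d$ is algebraic, so $\omega(v)$ need not vanish.

The following result will be used \cite[Prop.~4]{rosenlicht}. Let $\gamma_1,\dots,\gamma_s\in\CC$ be linearly independent over $\Q$, let $u_1,\dots,u_s\in\F\setminus\{0\}$, and let $f\in\F$. If $\sum_b\gamma_b\,du_b/u_b=df$ in $\Omega_\CC$, then every $u_b$ is algebraic over $\CC$, hence constant.

\stm{Proposition A.1 (Ax)} {\em If holomorphic functions $v_1,\dots,v_r$ are linearly independent over $\Q$ modulo constants, then $\omega(v_1),\dots,\omega(v_r)$ are linearly independent in $\Omega_K$.}

\pf A relation in $\Omega_K$ lifts to $\sum_a f_a\omega(v_a)=\sum_l g_l\,dp_l$ in $\Omega_\CC$. Contraction with $\partial_l=\partial/\partial p_l$ annihilates each $\omega(v_a)$, so all $g_l=0$.

Choose a nontrivial relation $\sum f_a\omega(v_a)=0$ in $\Omega_\CC$ with the fewest terms, and with one coefficient equal to $1$. The Lie derivative $f\,dg\mapsto\partial_lf\,dg+f\,d(\partial_lg)$ sends both $\alpha(v)$ and $dv$ to $d(\partial_lv)$. Applying it gives $\sum(\partial_lf_a)\omega(v_a)=0$, which has fewer terms. So all the $f_a$ are constant.

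Write $f_a=\sum_bm_{ab}\gamma_b$, with integers $m_{ab}$ and $\Q$-independent constants $\gamma_b$. Put $u_b=\exp(\sum_am_{ab}v_a)$. Then $\sum_b\gamma_b\,du_b/u_b=d(\sum_af_av_a)$, so each $u_b$ is constant. Hence each $\sum_am_{ab}v_a$ is constant, and all $m_{ab}=0$. This is a contradiction. $\Box$

\stm{Proposition A.2} {\em Let $\tau_1,\dots,\tau_m$ be holomorphic on the polydisc. Every nonempty open subset of $\R^n$ contains a rational $\eta$ such that the exponentials of a basis of the space $B_\eta$ in \eqref{Beta} are algebraically independent over $K$.}

\pf Let $V$ be the $\Q$-span of the functions $\lambda_i\tau_k$, and let $V_0=V\cap\CC$. Extend $\alpha$ and $\omega$ to $\F$-linear maps $\F\otimes_\Q V\to\Omega_K$. By Proposition A.1, $\ker\omega=\F\otimes V_0$. For $\eta\in\F^n$, let $B(\eta)$ be the $\F$-span of the tensors
\[
t_{ijk}(\eta)=\eta_j\otimes\lambda_i\tau_k-\eta_i\otimes\lambda_j\tau_k .
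\]
For rational $\eta$, $B(\eta)=\F\otimes B_\eta$. It is therefore enough to find a rational $\eta$ in the given open set such that $\alpha$ is injective on $B(\eta)$.

First take $\eta=\lambda=(\lambda_1,\dots,\lambda_n)$. In $\Omega_K$ one has $\lambda_jd(\lambda_i\tau_k)=\lambda_id(\lambda_j\tau_k)$, so $\alpha=\omega$ on $B(\lambda)$. Suppose that $B(\lambda)$ meets $\F\otimes V_0$ nontrivially. Both spaces are defined over $\Q(\lambda)$. So some $\Q(\lambda)$-combination of the $t_{ijk}(\lambda)$ equals a nonzero tensor $\sum f_a\otimes c_a$, where $f_a\in\Q(\lambda)$ and the constants $c_a$ form a basis of $V_0$. The map $f\otimes v\mapsto fv$ annihilates every $t_{ijk}(\lambda)$, so $\sum f_ac_a=0$. The $\lambda_i$ are algebraically independent over $\CC$, so one can clear denominators and compare coefficients. This gives $f_a=0$ for all $a$, a contradiction. Thus $\alpha$ is injective on $B(\lambda)$. Let $D=\dim B(\lambda)$.

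In a basis of $V$, the coordinates of the $t_{ijk}(\eta)$ are linear forms in $\eta$ with rational coefficients. Their minors of size $D+1$ vanish at $\lambda$, and hence identically. So $\dim B(\eta)\le D$ for every $\eta$.

On the other hand, the vectors $\alpha(t_{ijk}(\eta))$ have a minor of size $D$ that is nonzero at $\eta=\lambda$. This minor is a nonzero polynomial in $\eta$ over $\F$, so it cannot vanish at all the rational points of an open box. At a rational point where it is nonzero, $\dim\alpha(B(\eta))\ge D\ge\dim B(\eta)$. So $\alpha$ is injective on $B(\eta)$. $\Box$

\end{document}
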